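# Tossing the Coin on the Way: Randomized Strategic Cooperation of Two Selfish Agents on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Intermittent Strategic Cooperation-Based Two-Agent Path Planning (IC2PP) problem of Shedlezki and Agmon, two self-interested agents reduce their delays by passing through nodes together, and may choose among equilibria by a lottery held before the trip. We ask what changes if they may also toss a coin whenever they are together. We answer this for agents that start at the same node of an $n$-node graph.

The Pareto frontier of equilibrium travel times has at most $2n$ corners, and each of its points is attained by a Markov chain with at most $2n^2$ states. The gain from late tosses is unbounded. On a nine-node graph both agents can arrive in expected time 17, while every equilibrium with bounded arrival times costs each of them an arbitrarily large $M$. Although the frontier is small, it is NP-hard to decide whether any equilibrium improves on traveling alone. We complement this with an algorithm, polynomial in the input size and $1/\varepsilon$, that matches the travel times of every equilibrium while limiting the gain from a deviation to $\varepsilon$ times that equilibrium's total travel time.

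## 1 Introduction

Two couriers leave a depot together. The gates on their way are slow for one person and quick for two. The gate at the west end of the district mainly helps the second courier, and the gate at the east end mainly helps the first. Both would accept a fair lottery between the two gates. Once the lottery is drawn, however, the loser prefers to slip away through a side exit, so the agreement fails.

Shedlezki and Agmon [1] model such situations by IC2PP. They call a shared path *stable* if neither agent wants to leave it early, and they compute shortest stable paths by a backward variant of Dijkstra's algorithm. To settle conflicts between equilibria, they use a lottery drawn before the agents set out. This leaves a natural question: **when should the coin be tossed?** An agent who does not yet know the outcome may walk past an exit that it would otherwise take.

We let the agents toss a coin whenever they are together, and keep the rest of the model. We assume a common start node throughout, so our subject is the cooperation and departure segments of [1]. We obtain four results.

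1. **Structure (Theorem 1).** Every equilibrium is weakly dominated by one in which the agents follow a single random walk together and then separate for good. The Pareto frontier has linearly many corners. After the start, a toss is needed only when one agent has just been exactly indifferent about leaving.
2. **Unbounded gain (Theorem 2).** Late tosses can help both agents by an unbounded factor. In total travel time they can beat, by an unbounded factor, every correlated equilibrium of the original game, even with private recommendations. In our example the agents must be prepared to pace back and forth arbitrarily many times.
3. **Hardness (Theorem 3).** It is NP-hard to decide whether any equilibrium improves on the independent shortest paths. It is also NP-hard to approximate the best total travel time within any constant factor.
4. **Approximation (Theorem 4).** If each incentive constraint is relaxed by $\varepsilon$ times the promised total remaining time, the whole frontier can be matched in time polynomial in the input size and $1/\varepsilon$. Unless P = NP, this guarantee cannot be obtained in time polynomial in the input size and $\log(1/\varepsilon)$.

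## 2 Related Work

The model and the notion of a stable path come from [1]. Our Lemmas 1 and 4 are randomized counterparts of its cooperation continuity lemma and its departure condition. We prove them directly and use no theorem of [1].

The unraveling of a shared path resembles Rosenthal's centipede game [2]. The idea that an unbounded random horizon can achieve what no bounded one can appears in long cheap talk [3] and in rational secret sharing [4]. Those settings involve private information. Here all information is public, and every additional round costs travel time.

Our recursion is an undiscounted form of the self-generation method of Abreu, Pearce and Stacchetti [5]. Abreu and Sannikov [6] bound the number of extreme equilibrium payoffs in two-player repeated games by distinguishing binding from slack incentive constraints. The proof of Theorem 1 adapts their idea.

The closest algorithmic work is by Zhang, Cheng and Conitzer. They solve finite-horizon planning with one participation constraint in polynomial time, and approximate its discounted version in time polynomial in $\log(1/\varepsilon)$ [7]. For two-player finite-horizon turn-taking stochastic games, they compute approximately optimal, approximate extensive-form correlated equilibria, again in time polynomial in $\log(1/\varepsilon)$ [8]. Gan and Majumdar [9] approximate optimal correlated equilibria of discounted stochastic games. Our problem has neither a horizon nor discounting. Theorem 3 shows that logarithmic dependence on $1/\varepsilon$ is then impossible unless P = NP, even on an undirected graph without chance moves.

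Our reduction uses the tent-map expansion of the square function, familiar from Yarotsky [10]. Hiding a combinatorial problem behind one nonconvex quadratic term goes back at least to Pardalos and Vavasis [11].

## 3 Problem Definition

> **IC2PP with coin tosses.** Two self-interested agents start at the same node and travel to their own targets. Whenever they pass through a node together, they see a common random number and may revise their paths. Each minimizes its expected arrival time. The goal is to characterize and compute the Pareto-optimal equilibria.

Let $G=(V,E)$ be a connected undirected graph with rational edge times $\tau_{vu}>0$ and node delays $\tau^1_v\ge\tau^2_v\ge0$. Agent $a_i$ leaves the game upon reaching its target $g_i$. Let $V^\circ=V\setminus\{g_1,g_2\}$ and $n=|V^\circ|$. Both agents start at $s\in V^\circ$.

As in [1], a path may carry *waiting marks*. Suppose the agents reach $v$ at times $t\le t'$. They *meet* at $v$ if $t'-t\le\tau^1_v-\tau^2_v$, or if the earlier agent has a waiting mark there. In that case both leave at time $t'+\tau^2_v$. Otherwise each pays $\tau^1_v$. An agent with a waiting mark stays until it is joined. Delays at the first and last nodes of a path are not counted.

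The start counts as a meeting. At each meeting both agents see a fresh uniform random number, called a *toss*. A *strategy* measurably assigns to each history of meetings and tosses a path to the agent's target, which the agent follows until the next meeting. An *equilibrium* is a Nash equilibrium in expected arrival times, and its *cost* is the pair of these times. The pure Nash equilibria (PNE) of the original game, and initial lotteries over them, are special cases.

Fix shortest independent paths $SIP_{v,g_i}$, which pay $\tau^1$ at every intermediate node. Let $f_i(v)$ be the time of $SIP_{v,g_i}$. By following it without marks, $a_i$ arrives within $f_i(v)$ whatever the other agent does. We write
$$f=(f_1,f_2),\qquad c(v,u)=\tau_{vu}+\tau^2_u,\qquad c_{\min}=\min c(v,u),\qquad \mathbf 1=(1,1).$$
Vectors are compared coordinatewise, and $x$ *dominates* $y$ if $x\le y$.

**Definition 1 (Stable Plan).** A *plan* from $v$ is a random walk $v=v_0,v_1,\dots,v_N$ in $V^\circ$ with one toss at each visit. The decision at $v_j$, to stop or to move to a given neighbor, is a function of the tosses at $v_0,\dots,v_j$. The remaining time at step $j$ is
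$$R^j=\sum_{l=j}^{N-1}c(v_l,v_{l+1})\mathbf 1+f(v_N),$$
which is infinite if the walk never stops. The *value* of the plan is $\mathbb E R^0$. The plan is *$\varepsilon$-stable* if, almost surely, for every $j\le N$,
$$\mathbb E[R^j\mid\text{tosses at }v_0,\dots,v_j]\le f(v_j)+\varepsilon\mathbf 1 .$$
It is *stable* if this holds with $\varepsilon=0$. We denote by $W(v)$ the set of values of stable plans from $v$.

A stable plan that ignores the tosses corresponds to a stable cooperation path of [1].

## 4 Equilibrium Properties

We treat the cooperation segment and the departure segment in turn, and then combine them.

### 4.1 Cooperation segment

**Lemma 1 (Cooperation Continuity).** *For every equilibrium there is a stable plan from $s$ whose arrival times are almost surely no later than those of the equilibrium.*

*Proof.* Consider a meeting at $v$, and let $y$ be the expected remaining times given the tosses so far. Then $y\le f(v)$ almost surely, since otherwise an agent would gain by switching to its shortest independent path on that event. The tosses so far determine whether there is another meeting, and they determine the routes to it.

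Let the plan follow $a_2$'s route from each meeting to the next, and stop at the last meeting. Such a route avoids $g_2$. It also avoids $g_1$, since otherwise $a_1$ could finish alone before the next meeting ends, giving $f_1(v)<y_1$.

The plan is at least as fast as the equilibrium on every part of each route. After the last meeting, each agent needs at least its independent time. This proves the claim about arrival times, and stability at the meeting nodes.

Now let $w$ be an intermediate node of the route, which $a_2$ leaves $t$ time units after leaving $v$. Since $a_2$ traveled alone, $f(v)\le t\mathbf 1+f(w)$. Hence the plan's expected remaining time at $w$ is at most $y-t\mathbf 1\le f(w)$. ∎

We will specify plans by the remaining times that they promise.

**Definition 2 (Scheme).** A *scheme* is a set of states $(v,x)$, where $v\in V^\circ$ and $x\in\mathbb R^2_{\ge0}$ is the *promise*. Each state does one of the following:

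- it stops, in which case $x=f(v)$; or
- it moves to a neighbor $u$ and draws a state $(u,x')$ from a finite lottery satisfying $x\ge c(v,u)\mathbf 1+\mathbb Ex'$.

A lottery over the states at a node thus defines a plan from that node.

**Lemma 2.** *In a scheme, the expected remaining time from $(v,x)$ is at most $x$. It equals $x$ if the promises are bounded and all moves satisfy their inequality with equality.*

*Proof.* The elapsed time plus the current promise is a nonnegative supermartingale in each coordinate. Every step takes at least $c_{\min}$, so the expected number of steps is finite. Fatou's lemma gives the first claim. Dominated convergence gives the second. ∎

In particular, if every state satisfies $x\le f(v)$, the resulting plans are stable.

Let $Q(v)=\{x:x\le f(v)\}$. For a family of sets $X$, define
$$(\mathcal BX)(v)=\operatorname{conv}\Big(\{f(v)\}\cup\bigcup_{u}\big((X(u)+c(v,u)\mathbf 1)\cap Q(v)\big)\Big),$$
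where $u$ ranges over the neighbors of $v$ in $V^\circ$.

**Lemma 3.** *Each $W(v)$ is compact and convex, and $W=\mathcal BW$.*

*Proof.* Given its first toss, a stable plan either stops, or moves and continues as a stable plan. The mean of a bounded random vector in the plane lies in the convex hull of its values. Therefore $W\subseteq\mathcal BW$.

Let $X(v)$ be the closure of $W(v)$. The sets $(\mathcal BX)(v)$ are compact, so $X\subseteq\mathcal BX$. Take as states at $v$ the points whose convex hull defines $(\mathcal BX)(v)$. Since $X\subseteq\mathcal BX$, these states form a scheme with equality in every move. Lemma 2 gives $\mathcal BX\subseteq W$. Thus $W=X=\mathcal BX$. ∎

### 4.2 Departure segment

After a plan stops, an agent might profit by following its partner. Call $v$ a *parting node* if the following holds for $i=1,2$: traveling together along any initial segment of $SIP_{v,g_{3-i}}$ that lies in $V^\circ$, and then stopping, costs $a_i$ at least $f_i(v)$. This can be checked in polynomial time.

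**Lemma 4 (Departure).**

*(a) If $W(v)=\{f(v)\}$, then $v$ is a parting node.*

*(b) Suppose a plan from $s$ stops almost surely, and only at parting nodes. Let $t_j$ be its elapsed time at step $j$. There is a joint strategy with the plan's arrival times such that any deviation by $a_i$ arrives no earlier than $t_\sigma+f_i(v_\sigma)$, for some stopping time $\sigma\le N$. If the plan is stable, this joint strategy is an equilibrium.*

*Proof.* (a) Suppose the condition fails for $a_1$, and choose the initial segment of $SIP_{v,g_2}$ that is best for $a_1$. It is stable for $a_1$ by this choice. It is stable for $a_2$ because it lies on $a_2$'s shortest path. Its value differs from $f(v)$, a contradiction.

(b) When the plan moves to $u$, each agent takes the edge to $u$ with a waiting mark at $u$. When the plan stops at $v$, each agent follows $SIP_{v,g_i}$ without marks, whatever happens later.

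Fix this strategy for $a_2$. Until the plan stops, the $j$th meeting can only take place at $v_j$, and it ends no earlier than $t_j$. If $a_1$ does not attend the next meeting, it needs at least $f_1(v_j)$ more time.

Suppose instead that the plan stops at $v$. Let $w$ be the last meeting, which lies on $SIP_{v,g_2}$. From $v$, agent $a_1$ needs at least the cooperative time to $w$ along that path, plus $f_1(w)$. This is at least $f_1(v)$, because $v$ is a parting node. If the segment to $w$ passes through $g_1$, the same bound follows by applying the parting condition to the node just before $g_1$.

The argument for $a_2$ is symmetric. This proves the lower bound on deviations. It also shows that, without deviations, the arrival times are exactly those of the plan.

Finally, stability gives $\mathbb E[t_\sigma+f_i(v_\sigma)]\ge\mathbb E[t_\sigma+R_i^\sigma]=\mathbb ER_i^0$. ∎

### 4.3 Linear upper bound

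A *corner* of $W(v)$ is a Pareto-optimal extreme point. Every Pareto-optimal point of $W(v)$ lies on a face of dimension at most one, and so is a mixture of at most two corners.

**Theorem 1.** *Suppose the agents start together at $s$.*

1. *Each $W(v)$ has at most $2n$ corners.*
2. *Every equilibrium cost is dominated by a Pareto-optimal point of $W(s)$, and every such point is an equilibrium cost.*
3. *All these points are attained by one scheme, whose at most $2n^2$ states are the corners. Its lotteries have at most two outcomes. A state $(v,x)$ needs a nontrivial lottery only if $x_i=f_i(v)$ for some $i$.*

*Proof.* Let $b^1_v$ and $b^2_v$ be the points of $W(v)$ that lexicographically minimize $(x_1,x_2)$ and $(x_2,x_1)$, respectively. Let $x$ be a corner of $W(v)$.

If $x_2=f_2(v)$, then $b^1_v\le x$, and so $x=b^1_v$. Likewise, $x_1=f_1(v)$ implies $x=b^2_v$.

Otherwise $x$ lies in the interior of $Q(v)$. Since $x$ is extreme, Lemma 3 gives $x=y+c(v,u)\mathbf 1$ for some neighbor $u$ and some $y\in W(u)$. All points of $W(u)$ close to $y$ translate into $W(v)$. If $y$ were not extreme or not Pareto-optimal, convexity would provide witnesses arbitrarily close to $y$, and their translates would contradict the choice of $x$. Hence $y$ is a corner of $W(u)$.

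Repeating this step lowers both coordinates by at least $c_{\min}$ each time, so the process ends. Every corner therefore has the form $b^i_u+t\mathbf 1$. Two distinct Pareto-optimal points cannot differ by a multiple of $\mathbf 1$. This proves part 1.

Now take all corners as states. If $f(v)$ is a corner, then $W(v)=\{f(v)\}$. This state stops, and $v$ is a parting node by Lemma 4(a).

Any other corner has the form $x=y+c(v,u)\mathbf 1$. Here $y$ is Pareto-optimal in $W(u)$, since a point dominating $y$ would also translate into $Q(v)$. Let this state move to $u$ and draw between two corners with mean $y$. As shown above, $y$ is itself a corner unless $x$ lies on the boundary of $Q(v)$.

By Lemmas 2 and 4(b), an initial lottery over two corners attains any Pareto-optimal point of $W(s)$ in equilibrium. Lemma 1 completes the proof. ∎

The existence of such a scheme with value below a given vector is an existential sentence over the reals, of polynomial size. It can therefore be decided in PSPACE [12].

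### 4.4 Unbounded cooperation

Our examples are *direct instances*. Start from any graph on $V^\circ$ with positive edge lengths and positive vectors $f(v)$. Join each $v$ to $g_i$ by an edge of length $f_i(v)$. Set $\tau^2=0$ on $V^\circ$, and set all other delays to a number larger than every $f_i(v)$.

The shortest independent paths are then the added edges, so the prescribed $f$ is correct. Moreover, $c(v,u)$ is the edge length, and every node of $V^\circ$ is a parting node.

**Theorem 2.** *For every rational $M\ge22$ there is a nine-node instance with a common start such that:*

1. *some equilibrium, using only fair coins, has cost $(17,17)$;*
2. *every equilibrium whose arrival times are almost surely bounded by a constant has cost $(M,M)$;*
3. *every correlated equilibrium of the original game, in which a mediator privately recommends complete paths, has total expected time at least $M$.*

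*Proof.* Take the direct instance on the following path, with unit edge lengths.

| node | $d_1$ | $w_1$ | $p_1$ | $s$ | $p_2$ | $w_2$ | $d_2$ |
|---|---|---|---|---|---|---|---|
| $f_1$ | 19 | $M$ | 20 | $M$ | $M$ | $M$ | 1 |
| $f_2$ | 1 | $M$ | $M$ | $M$ | 20 | $M$ | 19 |

(1) The agents choose a direction by a fair coin. Whenever they reach $w_i$, they toss again. On heads they continue to $d_i$ and stop. On tails they turn around and walk to $w_{3-i}$.

The promises on the left half are as follows. Those on the right half are their mirror images.

| state | promise |
|---|---|
| $s$, heading left | $(20,14)$ |
| $p_1$, heading left | $(19,13)$ |
| $w_1$, after heads | $(20,2)$ |
| $d_1$, stop | $(19,1)$ |
| $w_1$, after tails | $(16,22)$ |
| $p_1$, heading right | $(15,21)$ |

Every move holds with equality, and every promise is at most $f$. Lemmas 2 and 4 give an equilibrium of cost $(17,17)$.

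(2) Consider stable plans with at most $k$ steps. We show by induction on $k$ that they stop at once from $d_i$, $p_i$ and $s$, and that from $w_i$ they cost $a_i$ at least 20. The case $k=0$ is clear. For the inductive step:

- Moving from $d_i$ or $p_i$ to $w_i$ costs $a_i$ at least 21, which violates stability.
- Moving from $p_i$ to $s$ costs $M+1$, which violates stability.
- Moving from $s$ to $p_i$ costs $a_{3-i}$ exactly $M+1$, which violates stability.
- From $w_i$, the three options cost $a_i$ exactly $M$, 20 and 21.

By Lemma 1, an equilibrium with bounded arrival times is dominated by such a plan. It therefore costs at least $(M,M)$, and no equilibrium costs more than $f(s)=(M,M)$.

(3) Consider an outcome with total time below $M$. Neither agent passes a node alone or uses an edge of length $M$. The agents therefore visit the same nodes and leave for their targets from the same node, which must be some $d_i$.

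Agent $a_i$ would then do strictly better by leaving at its last visit to $p_i$. This takes 20 rather than at least 21, whatever the other agent does. Such a path is never recommended in a correlated equilibrium, so every outcome has total time at least $M$. ∎

## 5 Mapping the Set of Equilibria

### 5.1 Hardness

Theorem 1 shows that the frontier has few corners. However, the corners can support one another in a cycle, as in Theorem 2. Detecting whether such a cycle exists is hard.

**Theorem 3.** *From a 3-CNF formula one can compute in polynomial time an integer $D$ and a rational $\varepsilon_0>0$ with the following property. For every integer $M>6D$, one can construct, in time polynomial in the formula size and $\log M$, a direct instance with common start $s$ and $f_2(s)=M$ such that:*

1. *if the formula is satisfiable, some equilibrium has cost at most $(6D,6D)$ and strictly improves on $f(s)$ for both agents;*
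2. *otherwise, every $\varepsilon_0$-stable plan from $s$ stops at once, and every equilibrium has cost $f(s)$.*

*Hence it is NP-hard to decide whether some equilibrium improves on the independent shortest paths. It is also NP-hard to approximate the least total time of an equilibrium within any constant factor.*

The full proof is in Appendix A.

*Proof Sketch.* A tight constraint for $a_2$ can force a toss to be fair. This lets the graph compute averages and maxima of the time saved by $a_1$. We build a circuit of such operations that computes a convex function $F$. The function reaches the hyperbola $x/(1-x)$, at some $x$ bounded away from zero, exactly when the formula is satisfiable. Two further tosses feed the output back to the input through the map $F\mapsto F/(1+F)$. A saving of $x$ can then sustain itself only if $F(x)\ge x/(1-x)$. Long edges prevent the agents from running the circuit backward. ∎

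### 5.2 Approximate equilibrium computation

For a promise $x$, write $\|x\|=x_1+x_2$ and $z(x)=x_1-x_2$. Let
$$p(\lambda,z)=\Big(\frac{\lambda+z}2,\frac{\lambda-z}2\Big)$$
be the vector with sum $\lambda$ and difference $z$. Moving does not change $z$, so we discretize only this coordinate.

Let $\varepsilon\le1/4$ be the reciprocal of an integer. The grid $Z$ consists of $0$, all values $z(f(v))$, and the numbers $\pm\varepsilon c_{\min}(1+\varepsilon)^j$ for $j=0,1,\dots$, up to the first that exceeds every $f_i(v)$. Each $z\in Z$ is within $\varepsilon\max(c_{\min},|z|)$ of its grid neighbors.

For a set $\mathcal A$ of triples $(v,u,z)$, the linear program $\mathrm{LP}(\mathcal A)$ maximizes $\sum_{v\in V^\circ,\,z\in Z}\varphi(v,z)$ subject to:

- each $\varphi(v,\cdot)$, interpolated linearly, is convex with slopes in $[-1,1]$;
- $\varphi(v,z(f(v)))\le\|f(v)\|$ for every parting node $v$;
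- $\varphi(v,z)\le2c(v,u)+\varphi(u,z)$ for every $(v,u,z)\in\mathcal A$.

**Algorithm 1: Approximate Equilibrium Frontier**

1. Let $\mathcal A$ contain all $(v,u,z)$ with $v,u\in V^\circ$ adjacent and $z\in Z$.
2. Solve $\mathrm{LP}(\mathcal A)$, and set $x(v,u,z)=p(2c(v,u)+\varphi(u,z),\,z)$.
3. Delete from $\mathcal A$ every triple whose point $x=x(v,u,z)$ violates $x\le f(v)+\varepsilon\|x\|\mathbf 1$.
4. If a triple was deleted, return to line 2.
5. For each $v$, output the set $X(v)$ of points $x(v,u,z)$ with $(v,u,z)\in\mathcal A$, together with $f(v)$ if $v$ is a parting node.

The algorithm starts by allowing every move [line 1]. It computes optimistic promises [line 2], and discards moves that an agent would refuse even under these promises [lines 3–4].

**Theorem 4.** *In time polynomial in the input size and $1/\varepsilon$, Algorithm 1 yields a finite scheme such that:*

1. *it stops only at parting nodes, and every state $(v,x)$ satisfies $x\le f(v)+\varepsilon\|x\|\mathbf 1$;*
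2. *every point of $W(s)$ is dominated by a mixture of its promises at $s$.*

*Consequently, for every equilibrium from the common start $s$, with cost $y$, the scheme gives a joint strategy of cost at most $y$ in which no agent can gain more than $\varepsilon\|y\|$ by deviating.*

*Proof.* The feasible set of the program contains $\varphi(v,z)=|z|$ and is closed under pointwise maximum. Thus, when the program is bounded, its optimum is the pointwise greatest feasible solution, and it satisfies $\varphi(v,z)\ge|z|$.

*Needed moves survive.* Call $(v,u,g)$ *good* if the scheme of Theorem 1 moves from some state $(v,x^*)$ to $u$, and $g$ is an endpoint of a grid interval containing $z^*=z(x^*)$.

Suppose $\mathcal A$ contains all good triples, and let $\varphi$ be feasible. Let $x'$ be the promise drawn after $(v,x^*)$, so that $\mathbb Ez(x')=z^*$. Interpolation and Jensen's inequality give
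$$\varphi(v,z^*)\le2c(v,u)+\varphi(u,z^*)\le2c(v,u)+\mathbb E\varphi(u,z(x')).$$
That scheme stops in finite expected time, and only at parting nodes. Iterating the inequality therefore gives
$$\varphi(v,z(x^*))\le\|x^*\|\quad\text{for every corner }x^*\text{ of }W(v).\tag{1}$$
Every node has a corner, so the program is bounded.

Applying (1) to $x'$ also gives $2c(v,u)+\varphi(u,z^*)\le\|x^*\|$. For the optimal $\varphi$ and a good triple, the slope bound then shows that $x=x(v,u,g)$ satisfies
$$x\le x^*+|g-z^*|\mathbf 1\le f(v)+\varepsilon\max(c_{\min},|g|)\mathbf 1\le f(v)+\varepsilon\|x\|\mathbf 1 .$$
The last step uses $\|x\|\ge2c_{\min}+|g|$. Hence no good triple is ever deleted.

*The output is a scheme.* At termination, define
$$\chi_v(z)=\min\{\lambda:\ p(\lambda,z)\in\operatorname{conv}X(v)+\mathbb R^2_{\ge0}\}.$$
This is the greatest convex function with slopes in $[-1,1]$ that satisfies $\chi_v(z(x))\le\|x\|$ for all $x\in X(v)$. Its breakpoints lie in $Z$. Thus $\varphi(v,\cdot)\le\chi_v$, and replacing $\varphi(v,\cdot)$ by $\chi_v$ preserves feasibility. By maximality, the two functions are equal.

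It follows that $x(v,u,z)-c(v,u)\mathbf 1=p(\varphi(u,z),z)$ is dominated by a mixture of points of $X(u)$. This mixture is the lottery required by Definition 2. All promises are nonnegative, because $\varphi(u,z)\ge|z|$. Part 1 holds by lines 3 and 5. Part 2 follows from (1) and $\varphi(s,\cdot)=\chi_s$.

*Deviations.* By Lemma 1 and part 2, we may start the scheme from a lottery whose mean promise is at most $y$. Let $x^j$ be the promise at step $j$. By Lemma 4(b) and part 1, a deviation by $a_i$ costs at least
$$\mathbb E[t_\sigma+f_i(v_\sigma)]\ge\mathbb E[t_\sigma+x_i^\sigma]-\varepsilon\,\mathbb E\|x^\sigma\|.$$
By Lemma 2, the first term on the right is at least $a_i$'s cost without deviating. The supermartingale in that lemma also gives $\mathbb E\|x^\sigma\|\le\|y\|$.

**Complexity Analysis.** The size of $Z$ and the bit lengths of its elements are polynomial in the input size and $1/\varepsilon$. There are at most $2|E||Z|+1$ rounds, and each solves a linear program of polynomial size. The lotteries are found by planar convex hull computations. ∎

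**Corollary 1.** *Unless P = NP, no algorithm computes a scheme with properties 1 and 2 of Theorem 4 in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* For $\varepsilon\le1/4$, property 1 implies $\|x\|\le2\|f(v)\|$. On an instance from Theorem 3, also take $\varepsilon\le\varepsilon_0/(2\max_v\|f(v)\|)$. The plans of the scheme are then $\varepsilon_0$-stable. If the formula is unsatisfiable, every promise at $s$ has $x_2\ge M$. If it is satisfiable, some promise at $s$ has $x_2\le6D<M$. ∎

## 6 Conclusions

For agents that start together, the timing of the lottery changes IC2PP substantially. Cooperation can still be taken to be one contiguous segment, and the efficient outcomes have a compact description. That segment is now a random walk, which may need unbounded length and may be arbitrarily better than every PNE. Its exact optimization is NP-hard, while a small relaxation of the incentive constraints makes it tractable.

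We have not treated the joining segment of agents with different start nodes. We also leave open whether the exact decision problem belongs to NP.

## Appendix A: Proof of Theorem 3

### A.1 A circuit that encodes the formula

Let the formula have $\nu$ variables and $\mu$ clauses. By repeating clauses, we may assume that $\mu$ is a power of two. Let $r$ be the least integer with $4^{r-1}\ge4\mu$, and put
$$J=\nu r,\qquad\eta=\frac{4^{-J}}{4\mu},\qquad\delta=\frac\eta2 .$$

For real $\xi$, define $t_0=\xi$, $t_{j+1}=2|t_j|-1$, and
$$P_j^\pm(\xi)=\xi^2-4^{-j}(t_j\mp1)^2 .$$
Direct substitution gives
$$P_0^\pm=\pm2\xi-1,\qquad P_{j+1}^+=\max(P_j^+,P_j^-),\qquad P_{j+1}^-=\tfrac12(P_j^++P_j^-)+4^{-j}.$$

Represent the positive and negative literals of variable $i$ by
$$Y_i^\pm=4^{ir-J}P_{ir}^\pm+(1-4^{ir-J})P_{J+1}^+ .$$
Each is obtained from $P_{ir}^\pm$ by averaging $2(J-ir)$ times with $P_{J+1}^+$. Let $\Phi(\xi)$ be the average, over all clauses, of the maximum of the clause's literals.

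**Lemma 5.** *If the formula is satisfiable, then $\Phi(\xi)\ge\xi^2-\eta$ for some $\xi\in[\frac12,1]$. Otherwise $\Phi(\xi)\le\xi^2-4\eta$ for all $\xi$.*

*Proof.* We have
$$\xi^2-Y_i^\pm=4^{-J}\big[(t_{ir}\mp1)^2+(1-4^{ir-J})(|t_J|-1)^2\big]\ge0 .$$

Suppose the formula is unsatisfiable. Given $\xi$, declare variable $i$ true when $t_{ir}\ge0$. Some clause has only false literals, and each of them is at most $\xi^2-4^{-J}$. Hence $\Phi\le\xi^2-4^{-J}/\mu=\xi^2-4\eta$.

Now let $\sigma\in\{\pm1\}^\nu$ be a satisfying assignment. Set $t_J=\sigma_\nu$. Going downward, set $t_j=\pm(1+t_{j+1})/2$, with sign $\sigma_i$ if $j=ir$ for some $i\ge1$, and with sign $+$ otherwise. Then $|t_{ir}-\sigma_i|\le2^{1-r}$ for every $i$. Also $\xi=t_0\in[1-2^{1-r},1]\subseteq[\frac12,1]$. Every true literal is at least $\xi^2-4^{-J}4^{1-r}\ge\xi^2-\eta$, and so is $\Phi$. ∎

Define
$$F(x)=x+\delta^2\big(\Phi(x/\delta)+2\eta\big).$$
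The function $F/2$ is computed by a layered circuit of polynomial size, of the following kind. Layer 0 has the wires $x$ and $0$. Each later wire equals
$$\tfrac12(\max S+\max S')+b,$$
where $S,S'$ are nonempty sets of wires in the previous layer and $|b|\le1$.

To obtain this circuit, replace each wire $P$ in the computation of $\Phi$ by $\frac12(x+\delta^2P(x/\delta))$, and add $\eta\delta^2$ at the end. The two initial wires become $(\frac12\pm\delta)x-\delta^2/2$. Since $\delta$ is a power of two, each is obtained by repeated averaging with $x$ or $0$, followed by one subtraction in which $S=S'$ is a single wire. These subtractions involve the only negative constants. For $x\in[\delta/4,2]$, all wires lie in $[0,2]$.

By inserting copies, we make the circuit layered, with odd depth $d$.

Lemma 5 has two consequences. If the formula is satisfiable, then
$$\frac{F(x^*)}{1+F(x^*)}\ge x^*\quad\text{for some }x^*\in[\delta/2,\delta].\tag{2}$$
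Indeed, for $x^*=\delta\xi$ with $\xi$ as in Lemma 5,
$$\frac{x^*}{1-x^*}=x^*+\frac{\delta^2\xi^2}{1-\delta\xi}\le x^*+\delta^2(\xi^2+\eta)\le F(x^*).$$

If the formula is unsatisfiable, then
$$\frac{F(x)}{1+F(x)}\le x-\frac{\eta\delta^2}{25}\quad\text{for all }x\in[\delta/4,2].\tag{3}$$
Indeed, $0\le F(x)\le x+x^2-2\eta\delta^2$. The map $y\mapsto y/(1+y)$ sends $x+x^2$ to at most $x$, and its derivative is at least $1/49$ on $[0,6]$.

Finally, put
$$\kappa=2^{-(d+1)/2},\qquad e=1+\kappa,\qquad m(y)=\frac{ey}{y+\kappa e}.$$
For $y\ge0$, the function $m$ is increasing, is $(1/\kappa)$-Lipschitz, and takes values in $[0,3/2]$. Since $1/m(y)=1/e+\kappa/y$ for $y>0$, we obtain
$$m(m(\kappa^2F))=\frac F{1+F}.\tag{4}$$

### A.2 The instance

We build a direct instance. It has *gates* $v_0,\dots,v_T$ and $q=v_{T+1}$. Each gate $v$ has a private *coin node* $w_v$, adjacent to $v$ and to the *inputs* of $v$. An input is either another gate or a private leaf. The start $s$ is adjacent to $v_0$.

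The *offset* of an input $u$ of $v$ is
$$A=f(v)-f(u)-\big(c(v,w_v)+c(w_v,u)\big)\mathbf 1 .$$
Thus a saving $\gamma$ relative to $f(u)$ becomes a saving $\gamma+A$ relative to $f(v)$.

We first prescribe the offsets and the *lanes* $z_v=f_1(v)-f_2(v)$. These must satisfy $A_1-A_2=z_v-z_u$. For a leaf, this equation defines its lane.

**Averaging gates.** The gates $v_1,\dots,v_T$ simulate the circuit, three for each wire above layer 0. They are numbered in topological order, with the output last. Put
$$\Lambda=10T,\qquad h_t=4(T+1-t),\qquad k_t=\Lambda-h_t .$$
Gate $v_t$ has *left* inputs, with offset $(-h_t,k_t)$, and *right* inputs, with offset $(h_t,-k_t)$. A constant input of value $b$ is a leaf whose offset is further increased by $(b,0)$.

Gate $v_0$ has lane 0 and represents the wire $x$. Each use of the wire $0$ is a constant input. A wire $\frac12(\max S+\max S')+b$ in layer $\ell$ is simulated by:

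- a gate in lane $\Lambda$, with right inputs $S$ and the constant $2^{1-\ell}b$ as its left input;
- a gate in lane $-\Lambda$, with left inputs $S'$ and the same constant as its right input;
- a gate in lane 0, which represents the wire and has these two gates as its left and right inputs.

Given $x\in[\delta/4,2]$, assign the value $y_0=x$ to $v_0$. Assign to $v_t$ the value $y_t$ equal to half the sum of its largest left value and its largest right value. A gate representing a wire of layer $\ell$ then has $2^{-\ell}$ times the value of that wire. All $y_t$ lie in $[0,2]$, and
$$y_T=\kappa^2F(x).$$

**Feedback.** Put
$$B=3\Lambda,\qquad D=10nB,\qquad L=2D(T+2),\qquad\theta=\frac{\kappa eL}{L+e}\le1 .$$
Gate $q$ has lane $L+\theta$. The inputs of $q$ and $v_0$ are as follows.

| gate | gate input and its offset | offset of its leaf |
|---|---|---|
| $q$ | $v_T$, offset $(\theta,-L)$ | $(-e\theta/L,\ e)$ |
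| $v_0$ | $q$, offset $(-L,\theta)$ | $(e,\ -e\theta/L)$ |

For $y\ge0$, direct calculation shows:

$(\ast)$ The segment from $(\theta+y,-L)$ to $(-e\theta/L,e)$ has slope $-(L+e)/(y+\kappa e)$ and passes through $(0,m(y))$.

The mirror image of $(\ast)$ applies to $v_0$.

**Lengths.** Assign a height $H$ to every node:

- $H(v_t)=5D+2Dt$;
- $H(w_v)=H(v)-D$;
- each leaf of $v$ has height $H(v)-2D$;
- $H(s)=6D$.

For gates and leaves, set $f_1=H$ and determine $f_2$ from the lane. For coin nodes, set $f=(3L,3L)$. Finally, set $f(s)=(6D-\delta/3,\,M)$.

The edges $vw_v$ and $sv_0$ have length $D$. The edge from $w_v$ to an input $u$ with offset $A$ has length $H(w_v)-H(u)-A_1$. These choices realize all the offsets.

The *feedback edge* $w_{v_0}q$ has length $D$. Every other edge joins nodes whose heights differ by at least $D$, and its length is within $B$ of that difference. All lengths lie in $[D-B,L]$. At gates and leaves, both coordinates of $f$ lie in $[D-B,2L]$. All numbers have polynomial bit length.

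### A.3 Satisfiable formulas

Take $x=x^*$ from (2). Use the promises $f(v_t)-(y_t,0)$ at $v_0,\dots,v_T$, and the promise $f(q)-(0,m(y_T))$ at $q$. Leaves stop. Each gate moves to its coin node, where a toss selects one of its inputs.

- An averaging gate tosses a fair coin between its best left input and its best right input. Its mean saving is $(y_t,0)$.
- By $(\ast)$, some lottery at $w_q$ gives $q$ the mean saving $(0,m(y_T))$.
- By the mirror image of $(\ast)$, some lottery at $w_{v_0}$ gives $v_0$ the mean saving $(m(m(y_T)),0)$. By (2) and (4), this is at least $(x^*,0)$.

At a coin node, the promise is the length of the chosen edge plus the chosen input's promise, which is at most $3L$ in each coordinate. From $s$ the agents move to $v_0$, with promise $(6D-x^*,6D)$. This is strictly below $f(s)$ in both coordinates.

We have a scheme whose promises are all at most $f$. Lemmas 2 and 4 give the required equilibrium.

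### A.4 Unsatisfiable formulas

Put $K=3L/\kappa$, and let
$$\varepsilon=\varepsilon_0=\frac{\kappa\eta\delta^2}{100K}.$$

**Lemma 6.** *Almost surely, an $\varepsilon$-stable plan never moves from a leaf, and moves from a gate only to that gate's own coin node. From any node $u$, it costs $a_1$ at least $H(u)-nB$.*

*Proof.* First consider the move from $q$ to $w_{v_0}$. We have $f_2(q)=3D-\theta$. The leaf of $q$ has $f_2\ge D-B$, and all other nodes have $f_2\ge3D-B$. A walk beginning with this move needs at least three edges to reach the leaf of $q$. Wherever it stops, it therefore costs $a_2$ at least $4D-4B>f_2(q)+\varepsilon$. So this move is never made.

Every other move from $u$ to $u'$ has length at least $H(u)-H(u')-B$, and $f_1\ge H-B$ everywhere. After erasing cycles, we see that every walk from $u$ using such moves costs $a_1$ at least $H(u)-nB$.

Each remaining move excluded by the lemma starts at a node $u$ with $f_1(u)=H(u)$, and raises the height by at least $D$. It costs $a_1$ at least $H(u)+D-nB>f_1(u)+\varepsilon$, so it is never made. ∎

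Let $\Gamma(v)$ be the set of vectors $f(v)+\varepsilon\mathbf 1-x$, where $x$ ranges over the values of $\varepsilon$-stable plans from $v$. This is a bounded subset of $\mathbb R^2_{\ge0}$. For a leaf, it equals $\{\varepsilon\mathbf 1\}$.

**Lemma 7.** *Let $v$ be a gate, and let $\omega$ have positive coordinates. Suppose $\omega\cdot\gamma\le\lambda$ holds at $\gamma=\varepsilon\mathbf 1$, and on $\Gamma(u)+A$ for every input $u$ of $v$ with offset $A$. Then it holds on $\Gamma(v)$.*

*Proof.* Condition on the first two tosses and apply Lemma 6. Every point of $\Gamma(v)$ is a mixture of points of four kinds:

- $\varepsilon\mathbf 1$, from stopping at $v$;
- a point below $\varepsilon\mathbf 1$, from stopping at $w_v$;
- points of the sets $\Gamma(u)+A$, from moving to an input;
- points of $\Gamma(v)-2D\mathbf 1$, from returning to $v$.

The finite supremum $\lambda^*$ of $\omega\cdot\gamma$ on $\Gamma(v)$ therefore satisfies $\lambda^*\le\max(\lambda,\ \lambda^*-2D\,\omega\cdot\mathbf 1)$. Hence $\lambda^*\le\lambda$. ∎

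Let
$$x'=\sup\{\gamma_1+\gamma_2:\gamma\in\Gamma(v_0)\},\qquad x=\max(x',\delta/4).$$
We will show that $x'<x$.

*An initial bound.* On $\Gamma(q)$ we have $\gamma_1\le nB+1$ by Lemma 6, and $\gamma_2\le f_2(q)+1\le3D+1$. After adding the offset $(-L,\theta)$, the sum of the coordinates is negative. The leaf of $v_0$ contributes a sum of at most $e+2\varepsilon\le2$. Lemma 7 gives $x\le2$. Hence the values $y_t$ are defined for this $x$.

*The averaging gates.* Let $\bar y_0=x$. Define $\bar y_t$ by the same recursion as $y_t$, but adding $2\varepsilon$ at each gate. Then
$$y_t\le\bar y_t\le y_t+2t\varepsilon\le3 .$$
We claim that
$$\Gamma(v_t)\subseteq\{\gamma\ge0:\ \rho_t\gamma_1+\gamma_2\le\rho_t\bar y_t\},\tag{5}$$
where $\rho_0=1$ and $\rho_t\in\big[\frac{k_t}{h_t+2},\frac{k_t}{h_t-2}\big]$ for $t\ge1$. These intervals lie in $[1,\Lambda/2]$, and each lies to the right of the previous one.

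For $t=0$, the claim holds by the definition of $x$. For $t\ge1$, let $\alpha,\alpha'\in[-1,3]$ be the largest left and right values in the recursion for $\bar y_t$. Consider the line through $(\alpha-h_t,k_t)$ and $(\alpha'+h_t,-k_t)$. Its slope is $-\rho_t$, where
$$\rho_t=\frac{2k_t}{2h_t+\alpha'-\alpha}$$
lies in the stated interval. It meets the horizontal axis at $(\alpha+\alpha')/2\ge0$.

This line is at least as steep as the earlier ones. By induction, the translated set $\Gamma(u)+A$ of every gate input lies on or below it. After shifting the line by $\varepsilon\mathbf 1$, the leaf inputs and the point $\varepsilon\mathbf 1$ also lie on or below it. The shift increases the horizontal intercept by $\varepsilon(1+1/\rho_t)\le2\varepsilon$. Lemma 7 now gives (5).

*The feedback gates.* Apply the same argument at $q$, using the line in $(\ast)$ with $y=\bar y_T$. Its steepness lies between $L/4\ge\rho_T$ and $2L/\kappa$. Shifting it by $\varepsilon\mathbf 1$ raises its vertical intercept by at most $K\varepsilon$. Since the steepness is at least 1, we obtain
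$$\gamma_1+\gamma_2\le\beta:=m(\bar y_T)+K\varepsilon\le3\quad\text{on }\Gamma(q).$$
The mirror-image argument at $v_0$ gives $x'\le m(\beta)+K\varepsilon$.

Using the Lipschitz bound on $m$, then (4), and then (3), we get
$$x'\le m(m(y_T))+\frac{3K\varepsilon}{\kappa}=\frac{F(x)}{1+F(x)}+\frac{3\eta\delta^2}{100}<x .$$
Therefore $x=\delta/4$ and $x'<\delta/4$.

An $\varepsilon$-stable move from $s$ to $v_0$ would require a point of $\Gamma(v_0)$ with $\gamma_1\ge\delta/3$. No such point exists, so every $\varepsilon_0$-stable plan from $s$ stops at once. By Lemma 1, every equilibrium has cost $f(s)$.

The least total time of an equilibrium is thus at most $12D$ for satisfiable formulas, and at least $M$ for unsatisfiable ones. Since $M$ can be chosen freely above $6D$, the hardness of approximation follows. ∎
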